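# SECTORIAL BIFUNCTIONS AND THE EXTRAGRADIENT METHOD WITH CONSTANT STEP SIZE FOR MIXED EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient method with constant step size $r$ in which both steps use the resolvent of a monotone bifunction and the explicit mapping is monotone and $L$-Lipschitz on the whole space. The existing analysis assumes that the bifunction is 2-monotone. We determine the bifunctions for which some positive bound on $rL$ guarantees weak convergence on all solvable problems, for every such mapping, every closed convex subset of the domain and every equivalent inner product. They are exactly the *sectorial* bifunctions. For smooth operators, this is a pointwise condition on the derivative. Under this condition, the residual of the last iterate is $O(n^{-1/2})$. The class contains operators that are not even angle-bounded, to which the usual Fejér argument does not apply.

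**Keywords.** Mixed equilibrium problem; Extragradient method; 2-monotone bifunction; Sectorial operator; Last-iterate convergence.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J40, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $F,\phi:C\times C\to\mathbb R$, and let $A:H\to H$ be monotone and $L$-Lipschitz, with $L>0$. The *mixed equilibrium problem* (MEP) asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C.\tag{1.1}$$

Only the combined bifunction $G(x,y)=F(x,y)+\phi(y,x)-\phi(x,x)$ matters below. The case $A=0$ is the equilibrium problem of Blum and Oettli [3], and the case $G=0$ is the variational inequality problem (VIP).

Korpelevich [10] proposed the extragradient method for the VIP in 1976. Replacing her two projections by the resolvent $T_r$ of $G$ gives

$$y_n=T_r(x_{n-1}-rAx_{n-1}),\qquad x_n=T_r(x_{n-1}-rAy_n).\tag{1.2}$$

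In 2011, Monteiro and Svaiter [11] analyzed (1.2) for $G(x,y)=g(y)-g(x)$ with $g$ convex.

In 2019, Farid [8] considered a half-space version of (1.2), modeled on [6]. He assumed that $F$ is 2-monotone and that $\phi$ is generalized skew-symmetric. These assumptions make $G$ *2-monotone*:

$$G(x,y)+G(y,z)+G(z,x)\le0,\quad\forall x,y,z\in C.\tag{1.3}$$

In 2023, Tran-Dinh [12] obtained an $O(n^{-1/2})$ last-iterate residual for (1.2) under the corresponding hypothesis for operators, 3-cyclic monotonicity. This extended the results of [9] for equations and of [5] for the VIP. Tseng's method [13], which is a different iteration, needs no such hypothesis.

It is therefore natural to ask which property of $G$ makes (1.2) work with a constant step. We attach to $G$ a *sector constant* $K(G)\in[1,\infty]$ and prove the following, with absolute constants $c_1,c_2>0$.

* If $K(G)<\infty$, $rL\le c_1K(G)^{-5}$ and (1.1) is solvable, then (1.2) converges weakly to a solution, with last-iterate residual $O(n^{-1/2})$ (Theorem 3.2).
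* If $0<\rho\le1/4$ and $K(G)>c_2\rho^{-5}$, then (1.2) can fail with $rL=\rho$. The failure occurs for an affine $A$, on a triangle in $C$, in a suitable equivalent inner product (Theorem 3.3).

The constant $K(G)$ is finite whenever, for some $\kappa\in[0,1)$ and all $x,y,z\in C$,

$$G(x,y)+G(y,z)+G(z,x)+\kappa\,[G(y,x)+G(z,y)+G(x,z)]\le0.\tag{1.4}$$

Here $\kappa=0$ is (1.3), while $\kappa=1$ would be ordinary monotonicity. For smooth operators, finiteness of $K(G)$ can be read from the derivative.

The classical proof shows that the distance to a solution decreases at each step. It extends to the angle-bounded operators of Brézis and Browder [4], but Example 2.1 shows that no nondegenerate sector condition on the derivative implies angle-boundedness. We argue over several steps instead. First we show that $x_n-y_n$ is, on average, much smaller than $x_n-x_{n-1}$. Then we prove that sectorial operators are angle-bounded up to a polynomial loss, which this gain absorbs.

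Section 2 develops the inequalities for sectorial operators. Section 3 contains the convergence theorem and its converse, and Section 4 concludes.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\lesssim_Kb$ if $c$ may depend on $K$ only. The letter $c$ denotes an absolute constant that may change from line to line.

**Condition 2.1.** The bifunction $G:C\times C\to\mathbb R$ satisfies:

1. $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
2. $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
3. $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([3, 7]). *Assume Condition 2.1, and let $D\subseteq C$ be nonempty, closed and convex. For each $r>0$ and $z\in H$, there is exactly one $x=T_rz\in D$ such that $rG(x,y)+\langle y-x,x-z\rangle\ge0$ for all $y\in D$.*

For $x\in D$, put
$$B_Dx=\{v\in H:\ G(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in D\},$$
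and let $B_Dx=\emptyset$ otherwise. Then $B_D$ is monotone and $T_r=(I+rB_D)^{-1}$, so $B_D$ is maximal monotone. The MEP on $D$ is the inclusion $0\in Ax+B_Dx$.

We use the following standard facts about a maximal monotone operator $B$; see [2]. Its values and its zero set are closed and convex. The sum $A+B$ is maximal monotone, so its graph is sequentially weak–strong closed. For $\lambda>0$, the Yosida approximation $B_\lambda$, whose graph is $\{(x+\lambda v,v):v\in Bx\}$, is defined on all of $H$ and satisfies
$$\langle B_\lambda x-B_\lambda y,x-y\rangle\ge\lambda\|B_\lambda x-B_\lambda y\|^2.$$

For three points $(z_i,v_i)$, $i=0,1,2$, of the graph of a monotone operator, write
$$m_{ij}=\langle v_i-v_j,z_i-z_j\rangle,\qquad \omega=\langle v_1-v_0,z_2-z_0\rangle-\langle v_2-v_0,z_1-z_0\rangle .$$

**Definition 2.1.** Let $K\ge1$. A monotone operator is *$K$-sectorial* if every such triple satisfies

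$$|\omega|\le K(m_{01}+m_{02}+m_{12}).\tag{2.1}$$

The *sector constant* $K(G)$ is the least $K\ge 1$ for which all the operators $B_D$ are $K$-sectorial, and is $\infty$ if there is none. We call $G$ *sectorial* if $K(G)<\infty$.

Only the functionals $\langle v_i,\cdot\rangle$ enter this definition, so $K(G)$ is the same for all equivalent inner products. Since $2\langle v_1-v_0,z_2-z_0\rangle=m_{01}+m_{02}-m_{12}+\omega$, inequality (2.1) implies

$$|\langle v_1-v_0,z_2-z_0\rangle|\le K(m_{01}+m_{02}+m_{12}).\tag{2.2}$$

**Remark 2.1.** Sums and positive multiples of $K$-sectorial operators are $K$-sectorial. With indices modulo 3, the sums $\Sigma_\pm=\sum_i\langle v_i,z_i-z_{i\pm1}\rangle$ satisfy
$$\Sigma_++\Sigma_-=m_{01}+m_{02}+m_{12},\qquad\Sigma_--\Sigma_+=\omega.$$
Thus $K=1$ means 3-cyclic monotonicity. In particular, (2.1) holds with $K=1$ when the $z_i$ are collinear. Inequality (1.4) gives $\Sigma_\pm+\kappa\Sigma_\mp\ge0$, and hence $K(G)\le(1+\kappa)/(1-\kappa)$.

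The next lemma passes from derivatives to triangles.

**Lemma 2.2.** *Let $\Phi=(f,g)$ be a monotone Lipschitz mapping on the triangle with vertices $V_0=(1,0)$, $V_1=(0,1)$, $V_2=(0,0)$ in the $(s,t)$-plane. Suppose that $\tau\ge1$ and*
$$|f_t|,\ |g_s|\le\tau\sqrt{f_sg_t}\quad\text{almost everywhere}.$$
*Put $m_{ij}=\langle\Phi V_i-\Phi V_j,V_i-V_j\rangle$ and $\gamma=f(V_1)-f(V_0)$. Then*

(i) $|\gamma|\lesssim\tau(m_{01}+m_{02}+m_{12})$;

(ii) $\gamma\le16\eta(m_{01}+m_{02})+4\eta^{-1-16\tau^2}m_{12}$ *for $0<\eta\le1/16$.*

*Proof.* After subtracting a constant from $\Phi$, we have
$$\Phi V_2=(-m_{02},0),\qquad\Phi V_1=(\gamma,m_{12}),\qquad\Phi V_0=(0,m_{12}-\gamma-m_{01}).$$

(i) Let $\Sigma=m_{01}+m_{02}+m_{12}$. The mapping $\tilde\Phi=(\tilde f,\tilde g)=(f-\gamma t,g+\gamma s)$ is monotone, and $\|\tilde\Phi V_i\|\le\Sigma$. Let $P\in[1/4,1/3]^2$. The three numbers $\langle\tilde\Phi P,P-V_i\rangle$ are at least $-2\Sigma$. Their average, weighted by the barycentric coordinates of $P$, is zero, and these weights are at least $1/4$. Hence $\|\tilde\Phi P\|\lesssim\Sigma$, and the integrals of the partial derivatives of $\tilde\Phi$ over this square are $O(\Sigma)$. Now integrate $\gamma=f_t-\tilde f_t$ over the square and use $|f_t|\le\frac\tau2(\tilde f_s+\tilde g_t)$.

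(ii) We may assume $\gamma>0$. Put $m=m_{12}$ and $U=\gamma+m_{01}+m_{02}$. Monotonicity between $(s,t)$ and the three vertices gives

$$sf+tg\ge-sU,\qquad sf-(1-t)g\ge s\gamma-m,\qquad(1-s)f-tg\le tU.\tag{2.3}$$

Eliminating $g$ from the last two inequalities gives

$$(1-s-t)f\le t(U+m).\tag{2.4}$$

Set $\varepsilon=1/(8\tau^2)$, $b=1-\eta$ and $s_0=\eta^{1+2/\varepsilon}$. The rectangle $[s_0,\eta]\times[0,b]$ lies in the triangle. On it, define the smooth functions
$$\lambda=\eta\Big(\frac\eta s\Big)^{\varepsilon},\quad\Psi=\frac{t^2}{t^2+\lambda^2(b-t)^2},\quad\psi=2\Psi(1-\Psi),\quad w=\frac{t(b-t)}b,\quad\chi=\frac{\varepsilon w\psi}s .$$
Note that $\lambda(s_0)=1/\eta$ and $\lambda(\eta)=\eta$. In the variable $\xi=\log\frac t{\lambda(b-t)}$, we have $d\Psi/d\xi=\psi=\frac12\operatorname{sech}^2\xi$ and $|d\psi/d\xi|\le2\psi$. Also $\xi_t=1/w$ and $\xi_s=\varepsilon/s$. Therefore

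$$\Psi_t=\frac\psi w,\qquad\Psi_s=\frac{\varepsilon\psi}s,\qquad|\chi_t|\le\frac{3\varepsilon\psi}s,\qquad-\chi_s\ge\frac{\varepsilon w\psi}{2s^2},\tag{2.5}$$

$$\int_0^b\Psi_t\,dt=1,\qquad\int_0^b\frac t{b-t}\Psi_t\,dt=\frac{\pi\lambda}2,\qquad\int_0^b\frac{b-t}t\Psi_t\,dt=\frac\pi{2\lambda}.\tag{2.6}$$

Consider the Lipschitz function $\mathcal I(s)=\int_0^b(f\Psi_t+g\chi_t)\,dt$. The functions $\Psi_s$, $\chi$ and $\chi_s$ vanish at $t=0$ and $t=b$. Integration by parts, (2.5) and the arithmetic–geometric mean inequality give, for almost every $s$,
$$\begin{aligned}\mathcal I'(s)&=\int_0^b(f_s\Psi_t-g_t\chi_s-f_t\Psi_s+g_s\chi_t)\,dt\\&\ge\int_0^b\frac\psi s\sqrt{f_sg_t}\,\big(\sqrt{2\varepsilon}-4\varepsilon\tau\big)\,dt=0 .\end{aligned}$$

At $s=\eta$, we have $\int g\chi_t\,dt=-\int g_t\chi\,dt\le0$. So (2.4) and (2.6) give $\mathcal I(\eta)\le2\eta(U+m)$.

At $s=s_0$, write
$$s(f\Psi_t+g\chi_t)=\mu_1(sf+tg)+\mu_2\big(sf-(1-t)g\big),$$
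where $\mu_1=(1-t)\Psi_t+s\chi_t$ and $\mu_2=t\Psi_t-s\chi_t$. Both weights are nonnegative, because $|s\chi_t|\le w\Psi_t$ and $w\le\min\{t,1-t\}$. By (2.6), their integrals sum to $1$, and
$$\int_0^b\mu_1\,dt=\int_0^b(1-t)\Psi_t\,dt\le\eta+\frac{\pi\eta}2\le3\eta.$$
Hence (2.3) gives $\mathcal I(s_0)\ge\gamma-6\eta U-m/s_0$.

Comparing the two ends yields $\gamma\le8\eta U+2m/s_0$. Since $8\eta\le1/2$, this proves (ii). □

A linear mapping $Y$ satisfies the *sector condition with constant $\tau\ge1$* if it is monotone and

$$|\langle Yh,h'\rangle|\le\tau\langle Yh,h\rangle^{1/2}\langle Yh',h'\rangle^{1/2}\quad\text{for all }h,h'.\tag{2.7}$$

**Lemma 2.3.** *There is an absolute constant $c_0\ge1$ such that the following hold.*

(i) *If $M$ is continuously differentiable near $C$ and $M'(x)$ satisfies (2.7) for all $x\in C$, then $M|_C$ is $c_0\tau$-sectorial. So is every monotone Lipschitz mapping of a Euclidean plane whose derivative satisfies (2.7) wherever it exists.*

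(ii) *If a $K$-sectorial mapping is differentiable at an interior point of its domain, then its derivative there satisfies (2.7) with $\tau=6K$.*

(iii) *Let $B$ be maximal monotone and $K$-sectorial, and put $\nu=1+576K^2$. Then every triple in its graph satisfies*

$$-\langle v_1-v_0,z_2-z_0\rangle\le16\eta(m_{01}+m_{02})+4\eta^{-\nu}m_{12},\qquad0<\eta\le1/16.\tag{2.8}$$

*Proof.* Given a mapping $M$ and points $z_0,z_1,z_2$, put $z=z_2+s(z_0-z_2)+t(z_1-z_2)$ and
$$\Phi(s,t)=\big(\langle Mz,z_0-z_2\rangle,\ \langle Mz,z_1-z_2\rangle\big).$$
This substitution preserves the numbers $m_{ij}$ and $\omega$ of every triple, and $\gamma=-\langle Mz_1-Mz_0,z_2-z_0\rangle$. So (i) follows from Lemma 2.2(i), collinear triples being covered by Remark 2.1.

For (ii), let $Y$ be the derivative and $S(h)=\langle Yh,h\rangle$. Applying (2.2) to shrinking triangles gives
$$|\langle Yh,h'\rangle|\le K\big(S(h)+S(h')+S(h-h')\big)\le3K\big(S(h)+S(h')\big).$$
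Replace $(h,h')$ by $(\theta h,h'/\theta)$ and take the infimum over $\theta>0$.

For (iii), passing from $(z_i,v_i)$ to $(z_i+\lambda v_i,v_i)$ preserves $\omega$ and does not decrease $m_{ij}$. Thus $B_\lambda$ is $K$-sectorial, and so is the Lipschitz mapping $\Phi$ built from $B_\lambda$ and the points $z_i+\lambda v_i$. By Rademacher's theorem and (ii), Lemma 2.2(ii) applies with $\tau=6K$. Let $\lambda\downarrow0$. □

An operator is *angle-bounded* [4] if $-\langle v_1-v_0,z_2-z_0\rangle\le\sigma m_{12}$ for some fixed $\sigma$ and all triples. The case $\sigma=1$ is 3-cyclic monotonicity. A monotone linear mapping is 3-cyclically monotone as soon as its numerical range lies in a sufficiently narrow sector [1]. The nonlinear situation is different, and the first term on the right of (2.8) cannot be removed.

**Example 2.1.** Let $a>0$, $C=[1,\infty)^2$ and
$$M(s,t)=\Big(a\log s+\log t,\ -\frac st\Big),\qquad M'(s,t)=\begin{pmatrix}a/s&1/t\\-1/t&s/t^2\end{pmatrix}.$$
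Then (2.7) holds everywhere with $\tau=\sqrt{1+1/a}$, which tends to $1$ as $a\to\infty$. Take $z_2=(1,1)$, $z_1=(\lambda,\lambda)$ and $z_0=(\lambda^{1+1/(2a)},1)$. Then
$$m_{12}=(a+1)(\lambda-1)\log\lambda,\qquad-\langle v_1-v_0,z_2-z_0\rangle=\tfrac12\big(\lambda^{1+1/(2a)}-1\big)\log\lambda .$$
Letting $\lambda\to\infty$ shows that $M$ is not angle-bounded. In particular, $G(x,y)=\langle Mx,y-x\rangle$ is not 2-monotone. It is nevertheless sectorial, because $B_D$ is the sum of $M$ and the normal cone of $D$.

Our last tool bounds the second differences of a monotone Lipschitz mapping.

**Lemma 2.4.** *Let $a:H\to H$ be monotone and $\rho$-Lipschitz, with $\rho>0$. For $y,y_+,y_-\in H$, put $m_\pm=\langle ay_\pm-ay,y_\pm-y\rangle$. Then*
$$\|ay_+-2ay+ay_-\|^2\le16\rho(m_++m_-)+36\rho^2\|y_+-2y+y_-\|^2 .$$

*Proof.* Let $V=ay_+-2ay+ay_-$, $W=y_+-2y+y_-$, $w=V/(4\rho)$ and $z=y+W/2+w$. Adding the inequalities $\langle az-ay_\pm,z-y_\pm\rangle\ge0$ gives
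$$\langle V,w+W/2\rangle\le m_++m_-+2\langle az-ay,w\rangle\le m_++m_-+2\rho\|w\|^2+\rho\|w\|\|W\| .$$
Hence $\|V\|^2\le8\rho(m_++m_-)+6\rho\|V\|\|W\|$. Young's inequality finishes the proof. □

## 3. Main results

Let $B$ be maximal monotone, and write $T_r=(I+rB)^{-1}$ and $\Gamma=(A+B)^{-1}(0)$. Problem (1.1) is the case $B=B_C$. Throughout, $A$ is monotone and $L$-Lipschitz on all of $H$.

**Algorithm 3.1.**

**Initialization:** Fix $r>0$ and $x_0\in H$.

**Iterative steps:** For $n=1,2,\dots$, compute
$$y_n=T_r(x_{n-1}-rAx_{n-1}),\qquad x_n=T_r(x_{n-1}-rAy_n).$$

**Remark 3.1.** In [8], the second resolvent is taken over the half-space $\{w:\langle x_{n-1}-rAx_{n-1}-y_n,w-y_n\rangle\le0\}$. This set need not contain a solution. For $C=H=\mathbb R$, $G(x,y)=y-x$, $Ax=x-1$, $x_0=-1$ and $r<1$, it equals $(-\infty,r-1]$, whereas $\Gamma=\{0\}$. We therefore use the same resolvent twice.

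Put $\rho=rL$, and assume $\rho\le1/8$ until the end of the proof of Theorem 3.2. For $n\ge1$, define
$$h_n=x_n-x_{n-1},\qquad\delta_n=x_n-y_n,$$
$$a_n=rAy_n,\qquad e_n=rAx_n-a_n,\qquad d_n=rAx_{n-1}-a_n,$$
$$p_n=-h_n-a_n\in rBx_n,\qquad q_n=x_{n-1}-rAx_{n-1}-y_n\in rBy_n .$$
Then $d_n=\delta_n+p_n-q_n$ and, for $n\ge2$,

$$d_n=a_{n-1}-a_n+e_{n-1}=(p_n-p_{n-1})+(h_n-h_{n-1})+e_{n-1}.\tag{3.1}$$

The analysis rests on the two quantities
$$X_n=\langle d_n,\delta_n\rangle=\|\delta_n\|^2+\langle p_n-q_n,\delta_n\rangle,$$
$$Q_n=\tfrac12\|h_{n+1}-h_n\|^2+\langle p_{n+1}-p_n,h_{n+1}\rangle+\langle a_{n+1}-a_n,y_{n+1}-y_n\rangle .$$
Every term on the right-hand sides is nonnegative. From $\|\delta_n\|\le\|d_n\|\le\rho(\|h_n\|+\|\delta_n\|)$ we obtain

$$\|\delta_n\|^2\le X_n\le4\rho^2\|h_n\|^2,\qquad\|e_n\|^2\le\rho^2X_n.\tag{3.2}$$

For any sequence, write $\Delta^2z_n=z_{n+1}-2z_n+z_{n-1}$. We have $\Delta^2y_n=h_{n+1}-h_n-\Delta^2\delta_n$, so Lemma 2.4 gives

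$$\|\Delta^2a_n\|^2\lesssim\rho(Q_{n-1}+Q_n)+\rho^2(X_{n-1}+X_n+X_{n+1}),\qquad n\ge2.\tag{3.3}$$

As in the last-iterate analyses [5, 9, 12], we begin by comparing consecutive steps.

**Lemma 3.1.** *Let $V_n=\frac12\|h_n\|^2-X_n$, so that $\frac14\|h_n\|^2\le V_n\le\frac12\|h_n\|^2$. Then*

$$\|h_{n+1}\|^2+Q_n\lesssim\|h_n\|^2,\qquad n\ge1,\tag{3.4}$$

$$V_{n+1}-V_n+Q_n\le\tfrac14(Q_{n-1}+Q_n)+c\rho(X_{n-1}+X_n+X_{n+1}),\qquad n\ge2.\tag{3.5}$$

*Proof.* Subtract $h_n+p_n+a_n=0$ from the same equation at $n+1$, and pair the result with $h_{n+1}=(y_{n+1}-y_n)+(\delta_{n+1}-\delta_n)$. This gives
$$\tfrac12\|h_{n+1}\|^2-\tfrac12\|h_n\|^2+Q_n=-\langle a_{n+1}-a_n,\delta_{n+1}-\delta_n\rangle .$$
By (3.2), the right side is at most $8\rho^2(\|h_n\|^2+\|h_{n+1}\|^2)$, which proves (3.4). By (3.1), the identity can also be written as
$$V_{n+1}-V_n+Q_n=\langle\Delta^2a_n,\delta_n\rangle+\langle e_{n-1},\delta_n\rangle-\langle e_n,\delta_{n+1}\rangle .$$
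Now (3.5) follows from (3.2), (3.3) and Young's inequality. □

The next lemma applies (2.2) to a triangle spanning $k$ iterations. The left side of (2.2) then grows like $kX_n$, which overcomes the factor $K$.

**Lemma 3.2.** *Let $B$ be $K$-sectorial, and let $k$ be the power of two with $6K\le k<12K$. For $n>k$,*
$$X_n\lesssim K^4\epsilon^2,\qquad\text{where}\quad\epsilon^2=\sum_{j=n-k}^{n+k-1}Q_j+\rho^2\sum_{j=n-k}^{n+k}X_j .$$

*Proof.* All indices below lie in $[n-k,n+k]$. By (3.1)–(3.3) and $p_j=-h_j-a_j$,

$$\|\Delta^2x_j\|+\|\Delta^2p_j\|\lesssim\epsilon\quad(|j-n|<k),\qquad\|d_n-(p_n-p_{n-1})\|\lesssim\epsilon.\tag{3.6}$$

Hence second differences of $(x_j)$ and $(p_j)$ with spacing $i$ have norm $\lesssim i^2\epsilon$.

Let $\Pi(i,j)=\langle p_i-p_j,x_i-x_j\rangle\ge0$. Then $\Pi(j,j+1)\le\epsilon^2$ and
$$\begin{aligned}\Pi(j-i,j+i)={}&2\Pi(j-i,j)+2\Pi(j,j+i)\\&-\langle p_{j+i}-2p_j+p_{j-i},\,x_{j+i}-2x_j+x_{j-i}\rangle .\end{aligned}$$
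By induction, $\Pi(j,j+i)\lesssim i^4\epsilon^2$ for every power of two $i\le2k$.

Put $P_\pm=p_{n\pm k}-p_n$ and $Z_\pm=x_{n\pm k}-x_n$. From (3.6) and the preceding bound,

$$\|P_+-kd_n\|+\|P_++P_-\|+\|Z_++Z_-\|\lesssim k^2\epsilon,\qquad0\le\langle P_\pm,Z_\pm\rangle\lesssim k^4\epsilon^2.\tag{3.7}$$

Inequality (2.2) for the points $x_n,x_{n+k},x_{n-k}$ gives $|\langle P_+,Z_-\rangle|\lesssim Kk^4\epsilon^2$. Since $K\le k$, it follows from (3.7) that

$$|\langle d_n,Z_++Z_-\rangle|\lesssim k^4\epsilon^2.\tag{3.8}$$

By monotonicity, the two numbers
$$\pi_\pm=\langle p_{n\pm k}-q_n,x_{n\pm k}-y_n\rangle=\langle P_\pm+d_n-\delta_n,Z_\pm+\delta_n\rangle$$
are nonnegative. Expanding their sum and using (3.7) and (3.8), we get
$$\pi_+\le\pi_++\pi_-\le2X_n+c\big(k^4\epsilon^2+k^2\epsilon\sqrt{X_n}\big).$$

Finally, apply (2.2) to $(x_n,p_n)$, $(x_{n+k},p_{n+k})$ and $(y_n,q_n)$:
$$|\langle P_+,\delta_n\rangle|\le K\big(\langle P_+,Z_+\rangle+X_n+\pi_+\big).$$
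By (3.7), the left side is at least $kX_n-ck^2\epsilon\sqrt{X_n}$. Therefore
$$kX_n\le3KX_n+cK\big(k^4\epsilon^2+k^2\epsilon\sqrt{X_n}\big).$$
Since $k\ge6K$, we conclude that $X_n\lesssim k^4\epsilon^2$. □

**Theorem 3.1.** *There is an absolute constant $c_1\in(0,1/8]$ with the following property. If $B$ is maximal monotone and $K$-sectorial, and $rL\le c_1K^{-5}$, then Algorithm 3.1 satisfies, for every $l\ge1$,*

$$\sup_{n\ge l}\|h_n\|^2+\sum_{n\ge l}Q_n+K^{-5}\sum_{n\ge l}X_n\lesssim\|h_l\|^2.\tag{3.9}$$

*Proof.* Fix $N>l$, and put
$$\mathcal Q=\sum_{n=l}^{N-1}Q_n,\qquad\mathcal X=\sum_{n=l}^NX_n,\qquad S=\max_{l\le n\le N}\|h_n\|.$$
Sum (3.5) over $l<n<N$ and use (3.4) at $n=l$. This gives
$$\|h_N\|^2+\mathcal Q\lesssim\|h_l\|^2+\rho\mathcal X .$$
Use Lemma 3.2 for $l+k\le n\le N-k$, and (3.2) for the at most $2k$ remaining indices. This gives
$$\mathcal X\lesssim K^5(\mathcal Q+\rho^2\mathcal X)+K\rho^2S^2 .$$
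If $c_1$ is small enough, these inequalities imply
$$\mathcal X\lesssim K^5\mathcal Q+K\rho^2S^2,\qquad\|h_N\|^2+\mathcal Q\lesssim\|h_l\|^2+K\rho^3S^2 .$$
Unless $S=\|h_l\|$, apply the last inequality with $N$ replaced by an index at which $S$ is attained. For small $c_1$, we obtain $S\lesssim\|h_l\|$. Substitute this bound and let $N\to\infty$. □

**Theorem 3.2.** *Let $B$ be maximal monotone and $K$-sectorial, let $A:H\to H$ be monotone and $L$-Lipschitz, and assume $\Gamma\ne\emptyset$. If $0<rL\le c_1K^{-5}$, then the sequences $(x_n)$ and $(y_n)$ of Algorithm 3.1 converge weakly to the same $u^*\in\Gamma$, and $P_\Gamma x_n\to u^*$ strongly. Moreover, for all $u\in\Gamma$ and $n\ge1$,*

$$\|x_n-u\|\lesssim_K\|x_0-u\|,\qquad\operatorname{dist}\big(0,(A+B)x_n\big)\lesssim_K\frac{\|x_0-u\|}{r\sqrt n}.\tag{3.10}$$

*Proof.* Fix $u\in\Gamma$. Put $p_*=-rAu\in rBu$ and $\gamma_n=\langle p_n-p_*,y_n-u\rangle$, and let $\gamma_n^\pm$ be the positive and negative parts of $\gamma_n$. We have
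$$\langle h_n,x_n-u\rangle=\langle h_n,\delta_n\rangle-\langle a_n-rAu,y_n-u\rangle-\gamma_n\le2\rho\|h_n\|^2-\gamma_n .$$
Consequently,

$$\|x_n-u\|^2+\tfrac12\|h_n\|^2+2\gamma_n\le\|x_{n-1}-u\|^2.\tag{3.11}$$

*Step 1: a bound for $\gamma_n^-$.* Fix $N\ge2$, and define
$$R^2=R_N^2=\max_{0\le n\le N}\|x_n-u\|^2+\sum_{n=1}^N\|h_n\|^2,\qquad W_n=Q_{n-1}+X_{n-1}+X_n .$$
For $1\le n\le N$, we have $\|y_n-u\|+\|p_n-p_*\|\lesssim R$, so $|\gamma_n|\lesssim R^2$. For $2\le n\le N$, (3.2) and (3.4) give $W_n\lesssim R^2$.

Consider the nonnegative numbers
$$\begin{aligned}\alpha_n&=\langle p_n-p_*,x_n-u\rangle=\gamma_n+\langle p_n-p_*,\delta_n\rangle,\\\beta_n&=\langle q_n-p_*,y_n-u\rangle=\gamma_n+\langle p_n-q_n,\delta_n\rangle-\langle d_n-\delta_n,x_n-u\rangle .\end{aligned}$$
The first formula gives $\alpha_n\le\gamma_n^++cR\sqrt{X_n}$. By (3.1), the vector $d_n-\delta_n$ differs from $p_n-p_{n-1}$ by at most $c\sqrt{W_n}$ in norm. Inequality (2.2) for the points $x_n,x_{n-1},u$ gives
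$$|\langle p_n-p_{n-1},x_n-u\rangle|\le K(Q_{n-1}+\alpha_n+\alpha_{n-1}).$$
Thus, for $2\le n\le N$,
$$\alpha_n+\beta_n\lesssim_K\gamma_n^++\gamma_{n-1}^++R\sqrt{W_n}.$$

Let $\theta=1/(2\nu)$, with $\nu$ as in Lemma 2.3(iii). Apply (2.8) to $(u,p_*)$, $(x_n,p_n)$, $(y_n,q_n)$, in this order, with $\eta=n^{-\theta}/16$. We get

$$\gamma_n^-\lesssim_Kn^{-\theta}(\gamma_n^++\gamma_{n-1}^+)+n^{-\theta}R\sqrt{W_n}+n^{1/2}W_n.\tag{3.12}$$

*Step 2: summation.* Let $2\le j\le N$. Averaging (3.9) over $1\le l<j$ gives $\sum_{n\ge j}W_n\lesssim_KR^2/j$. By the Cauchy–Schwarz inequality and $\theta\le1/2$,
$$\sum_{j\le n<2j}\big(n^{-\theta}R\sqrt{W_n}+n^{1/2}W_n\big)\lesssim_Kj^{-\theta}R^2 .$$
Sum (3.12) over $m<n\le N$, using dyadic blocks and $\gamma_m^+\lesssim R^2$. We find $m_0$ and $\Lambda$, depending only on $K$, such that
$$\sum_{n=m+1}^N\gamma_n^-\le\sum_{n=m+1}^N\gamma_n^++\tfrac12\Lambda m^{-\theta}R_N^2,\qquad N>m\ge m_0 .$$
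Together with (3.11), this gives

$$\|x_N-u\|^2+\frac12\sum_{n=m+1}^N\|h_n\|^2\le\|x_m-u\|^2+\Lambda m^{-\theta}R_N^2,\qquad N>m\ge m_0.\tag{3.13}$$

Since $R_N$ is nondecreasing in $N$, it follows that $R_N^2\le4R_m^2+3\Lambda m^{-\theta}R_N^2$. After enlarging $m_0$, we obtain $R_N^2\le8R_{m_0}^2$ for all $N$. Nonexpansiveness of $T_r$ gives $\|x_n-u\|\le2\|x_{n-1}-u\|$, so $R_{m_0}\lesssim_K\|x_0-u\|$. Hence

$$\sup_NR_N\lesssim_K\|x_0-u\|.\tag{3.14}$$

This proves the first bound in (3.10). By (3.9),
$$n\|h_n\|^2\lesssim\sum_{l\le n}\|h_l\|^2\lesssim_K\|x_0-u\|^2.$$
The vector $e_n-h_n$ belongs to $r(A+B)x_n$ and has norm at most $2\|h_n\|$, which proves the second bound.

*Step 3: convergence.* By (3.10), $(x_n)$ is bounded and its weak cluster points lie in $\Gamma$. Let $u_n=P_\Gamma x_n$ and $t_n=\|x_n-u_n\|$. The sequence $(u_n)$ is bounded. Applying (3.13) and (3.14) with $u=u_m$ gives, uniformly for $n>m\ge m_0$,
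$$\|u_n-u_m\|^2\le\|x_n-u_m\|^2-t_n^2\le t_m^2-t_n^2+O(m^{-\theta}).$$
This shows first that $(t_n)$ converges, and then that $(u_n)$ converges strongly to some $u^*\in\Gamma$.

Let $\hat x$ be a weak cluster point of $(x_n)$. Passing to the limit along a subsequence in $\langle x_n-u_n,\hat x-u_n\rangle\le0$ gives $\hat x=u^*$. Thus $x_n\rightharpoonup u^*$. Since $\delta_n\to0$, also $y_n\rightharpoonup u^*$. □

We now prove the converse.

**Theorem 3.3.** *There is an absolute constant $c_2$ with the following property. Let $G$ satisfy Condition 2.1, let $0<\rho\le1/4$, and suppose $K(G)>c_2\rho^{-5}$. Then there are a triangle $D\subseteq C$, an equivalent inner product on $H$, an affine mapping $A$ that is monotone and $L$-Lipschitz in this inner product, and a step size $r=\rho/L$ such that*

(i) *the MEP on $D$ has exactly one solution $u$;*

(ii) *for every $x_0\in D\setminus\{u\}$, the sequence $(x_n)$ of Algorithm 3.1 with $B=B_D$ does not converge weakly.*

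*Proof.* Let $\tau=65\rho^{-5}$ and $c_2=65c_0$. Some triple violates (2.1) with $K=c_0\tau$, and its points are not collinear. Let $D$ be their convex hull. Shrinking the feasible set to $D$ keeps the triple in the graph. After a translation, $D$ lies in a two-dimensional subspace $E$, and $B_D=B'+E^\perp$ with $B'$ maximal monotone on $E$.

*Choice of the inner product.* For small $\lambda>0$, the mapping $B'_\lambda$ is not $c_0\tau$-sectorial. By Lemma 2.3(i), it has a derivative $Y$ at some point $\zeta$ that violates (2.7). In particular, $Y$ is not symmetric. Put $N=I-\lambda Y$ and $b(h,h')=\langle Yh,Nh'\rangle$. Then
$$0\le b(h,h)=\langle Yh,h\rangle-\lambda\|Yh\|^2,$$
and $b$ has the same nonzero skew part as $\langle Yh,h'\rangle$.

Both $Y$ and $N$ are invertible. Indeed, suppose $Yh=0$ or $Nh=0$ with $h\ne0$. Then $b(h,h)=0$, so $b(h,\cdot)+b(\cdot,h)=0$. One summand vanishes, hence both do. In dimension two this forces the skew part of $b$ to vanish, a contradiction.

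We can therefore define an inner product on $E$ by $\|Nh\|_*^2=\langle Yh,h\rangle$. Extend it to $H$, keeping $E^\perp$ orthogonal to $E$ with its original inner product. Define $M:E\to E$ by $\langle MNh,Nh'\rangle_*=b(h,h')$. Under a suitable isometric identification of $(E,\|\cdot\|_*)$ with $\mathbb C$,
$$M=-i\sigma+S,\qquad\sigma>0,$$
where $S$ is real-linear and symmetric with $0\le S\le I$. Also $\langle Yh,h'\rangle=\langle(1-i\sigma)Nh,Nh'\rangle_*$. The failure of (2.7) thus means $\sqrt{1+\sigma^2}>\tau$, whence $\sigma>64\rho^{-5}$.

Let $u=\zeta-\lambda B'_\lambda\zeta$. The graph of $B'$ is parametrized homeomorphically by $\zeta'\mapsto(\zeta'-\lambda B'_\lambda\zeta',B'_\lambda\zeta')$, whose derivative at $\zeta$ is $(N,Y)$. Since $N$ is invertible, $\zeta$ is isolated in the convex set $u+\lambda B'u$. So $B'u$ is a singleton.

From now on we use the new inner product, and denote the single value of the corresponding planar operator at $u$ by $v$. Points $(x',v')$ of its graph near $(u,v)$ satisfy
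$$v'-v=M(x'-u)+o(\|x'-u\|_*).$$
Hence $T_r|_E$ is differentiable at $u+rv$, with derivative $J=(I+rM)^{-1}$.

*Choice of $A$.* Let $\beta\in(\rho/2,\rho)$ satisfy $\beta+2\beta^3=\rho$, and set
$$r=\frac\beta\sigma,\qquad Ax=\frac{i\rho}rP_E(x-u)-v .$$
Then $A$ is monotone, $rL=\rho$, and $u$ is a solution. The iteration map on $E$ is continuous and fixes $u$. Its derivative at $u$ is $J\big(I-i\rho J(1-i\rho)\big)$.

Let $J_0=(1-i\beta)^{-1}$. Since $\|J-J_0\|\le\beta/\sigma$, this derivative differs in norm by at most $2\beta/\sigma<\beta^6$ from multiplication by
$$z=\frac{1-\rho^2-i(\rho+\beta)}{(1-i\beta)^2}.$$
Moreover,
$$|z|^2=1+\frac{\rho^4-\beta^4-(\rho-\beta)^2}{(1+\beta^2)^2}\ge1+3\beta^6 .$$
So $|z|\ge1+\beta^6$, and the iteration strictly increases the distance to $u$ on a punctured neighborhood of $u$. Every solution is a fixed point, and the solution set is convex. This proves (i).

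Suppose $(x_n)$ converges weakly. It lies in $E$, so it converges in norm to a fixed point $x$ of the iteration. The corresponding intermediate point $y$ satisfies $\|x-y\|_*\le\rho\|x-y\|_*$. Hence $x=y$ is a solution, so $x=u$.

Since $u$ is repelling, $x_n=u$ for some $n$. If $n\ge1$, single-valuedness at $u$ gives $x_{n-1}-u=r(Ay_n-Au)$. Therefore
$$\|x_{n-1}-u\|_*\le\rho(1+\rho)\|x_{n-1}-u\|_*,$$
and $x_{n-1}=u$. By induction $x_0=u$, which proves (ii). □

Call $\rho\in(0,1]$ *admissible* for $G$ if Algorithm 3.1 with $B=B_D$ converges weakly to a solution whenever one exists and $rL\le\rho$. This is required for every equivalent inner product, every nonempty closed convex $D\subseteq C$, every monotone $L$-Lipschitz $A:H\to H$ and every $x_0$. Let $\rho(G)$ be the supremum of the admissible numbers, or $0$ if there are none. Theorems 3.2 and 3.3 give the characterization announced in the introduction.

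**Theorem 3.4.** *If $G$ satisfies Condition 2.1, then*
$$K(G)^{-5}\lesssim\rho(G)\lesssim K(G)^{-1/5}.$$
*In particular, $\rho(G)>0$ if and only if $G$ is sectorial.*

We finish with three consequences.

**Corollary 3.1.** *Let $G$ satisfy Condition 2.1.*

(i) *If (1.4) holds with $\kappa\in[0,1)$, then $\rho(G)\gtrsim(1-\kappa)^5$.*

(ii) *Let $C$ have nonempty interior, and let $G(x,y)=\langle Mx,y-x\rangle$ with $M$ continuously differentiable near $C$. Then $\rho(G)>0$ if and only if all the derivatives $M'(x)$, $x\in C$, satisfy (2.7) with a common $\tau$.*

*Proof.* Part (i) follows from Remark 2.1. In (ii), $B_D$ is the sum of $M$ and the normal cone of $D$, and the normal cone is 1-sectorial. Apply Lemma 2.3(i) and (ii), passing from interior points to all of $C$ by continuity. □

**Corollary 3.2.** *Let $G$ satisfy Condition 2.1 with $K=K(G)<\infty$, and let $S:C\to C$ be nonexpansive. Suppose some solution of (1.1) is a fixed point of $S$. If $0<r(L+2)\le c_1K^{-5}$, then Algorithm 3.1, with $B=B_C$ and with $A+I-SP_C$ in place of $A$, converges weakly to such a common solution.*

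*Proof.* The new mapping is monotone and $(L+2)$-Lipschitz on $H$. A common solution $u$ solves the new inclusion. If $x$ also solves it, then $x\in C$, and monotonicity of $A+B_C$ gives
$$0\ge\langle x-Sx,x-u\rangle\ge\tfrac12\|x-Sx\|^2.$$
So $x$ is a common solution. Apply Theorem 3.2. □

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that for some $\ell>0$ and all $n\ge1$,*
$$\operatorname{dist}(x_n,\Gamma)\le\ell\operatorname{dist}\big(0,(A+B)x_n\big).$$
*Then $x_n\to u^*$ strongly, at an R-linear rate.*

*Proof.* Apply (3.10) with $x_m$ as the starting point and $u=P_\Gamma x_m$. The second bound shows that $\operatorname{dist}(x_m,\Gamma)$ is at least halved after a fixed number of steps. The first gives $\|x_n-x_m\|\lesssim_K\operatorname{dist}(x_m,\Gamma)$ for all $n\ge m$. □

## 4. Conclusions

Sectoriality is necessary and sufficient for the extragradient method with two resolvents to admit a positive bound on $rL$ that is valid for all monotone Lipschitz mappings on $H$, all closed convex subsets and all equivalent inner products. The condition is strictly weaker than 2-monotonicity, it can be checked on derivatives for smooth operators, and it preserves the $O(n^{-1/2})$ last-iterate rate.

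The exponents $5$ and $1/5$ in Theorem 3.4 do not match, and the constants in (3.10) grow quickly with $K$. For $K=1$, our argument does not recover the known full range $rL<1$. We also do not treat mappings $A$ that are monotone only on $C$, because Lemma 2.4 evaluates $A$ outside the feasible set.
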